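# Boundedness of the penalty parameters in the smoothing ℓ₁-exact penalty method is undecidable on linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing ℓ₁-exact penalty method of Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente gives each constraint its own penalty parameter, and part of its convergence theory assumes that these parameters stay bounded. This paper asks when that assumption holds. The width of the smoothing is taken to decrease geometrically, faster than the decrease required of the infeasibility, as in the reference implementation. It is shown that the penalty update can then simulate any counter machine on a linear program whose feasible set is a single point. Consequently, there is a fixed linear program for which boundedness is an undecidable property of the initial value of one penalty parameter, although the initial penalty is already exact and the iterates converge R-linearly. The result covers the six implemented smoothing functions, allows inexact solution of the subproblems, and persists under small perturbations of the constraint matrix. A single shared penalty parameter stays bounded on the same program. Boundedness is also proved for convergent runs in two regular cases: inequality constraints under the Mangasarian-Fromovitz condition, and nondegenerate analytic equality-constrained problems with exactly solved subproblems and initial parameters larger than the multipliers.

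**Key words:** Penalty methods, smoothing, penalty parameter updates, linear programming, undecidability.

**AMS subject classifications:** 90C30, 65K05, 03D35.

## 1 Introduction

We consider penalty methods for the problem

$$\underset{p\in\mathcal M}{\text{Minimize}}\ f(p)\ \text{ subject to }\ h(p)=0\ \text{ and }\ g(p)\le 0, \tag{1}$$

with continuously differentiable data $f\colon\mathcal M\to\mathbb R$, $h\colon\mathcal M\to\mathbb R^s$ and $g\colon\mathcal M\to\mathbb R^m$ on a complete Riemannian manifold $\mathcal M$. Building on Liu and Boumal [15], Birgin et al. [4] minimize a smoothed ℓ₁-exact penalty function with one penalty parameter per constraint. A parameter is increased whenever the violation of its own constraint fails to decrease by a fixed factor. Their analysis of cluster points under weak constraint qualifications [4, Section 4.2] rests on the assumption, called (A2) there, that all penalty parameters remain bounded. The assumption is motivated by the exactness of the ℓ₁ penalty, but it concerns the output of the algorithm. It is natural to ask which problems and initial data satisfy it.

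For related methods, this question has been answered by sufficient conditions. Augmented Lagrangian methods with one and with several penalty parameters are compared in [1], where boundedness is proved under regularity assumptions. Further results under second-order conditions appear in [3, 12]. For smoothed exact penalties with inequality constraints, Mangasarian-Fromovitz-type conditions make the iterates eventually feasible [13, 14]. Exact penalties with vector parameters and adaptive updates are studied in [10]. More recent work concerns the multiplier estimates. An error bound is the weakest constraint qualification that keeps them bounded in a safeguarded augmented Lagrangian method [2], and the constraint-wise test of [4] is analyzed under a generalized Mangasarian-Fromovitz condition in [5]. One might therefore expect (A2) to hold for linear programs, or at least to admit a verifiable characterization there.

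We show that both expectations are false. Suppose that the width of the smoothing decreases geometrically, faster than the decrease required by the test, as in the implementation of [4]. Given a recursively enumerable set $\mathcal S$, Theorem 5 provides one linear program and initial penalty vectors, indexed by an integer $N$ and differing in a single entry, such that (A2) holds if and only if $N\in\mathcal S$. The program has a unique feasible point, each of these initial vectors is already exact, and the iterates converge R-linearly. Thus no algorithmically verifiable condition characterizes (A2). On the same program, the variant with a single penalty parameter has bounded parameter. This gives a theoretical counterpart to the experiments in [4, Section 5.1], which found no advantage in using several parameters. We also give two sufficient conditions for (A2), both requiring convergent iterates and a regular limit point.

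Computations have been embedded in optimization algorithms before, notably in the simplex method [9, 11] and in online gradient descent [8]. Proving undecidability for dynamical systems by simulating counter machines is also a standard idea [7], as is storing a counter in the exponent of a real number. The difficulty here is that each subproblem of a linear program is convex, and the algorithm can only increase its weights. We overcome it with pairs of almost opposite inequalities, which turn a small violation at one iteration into a much larger one at the next.

Section 2 recalls the algorithm and counter machines. Section 3 contains the two sufficient conditions. Section 4 proves the main theorem and its consequences, and Section 5 closes with some remarks.

## 2 Basic concepts and terminology

This section fixes the notation and states the two external results that we use. We write $t_+:=\max\{t,0\}$, $\mathbb N:=\{1,2,\dots\}$ and $\mathbb N_0:=\mathbb N\cup\{0\}$. The Lagrangian of Problem (1) is $L(p,\lambda,\mu):=f(p)+\lambda^Th(p)+\mu^Tg(p)$.

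### 2.1 The smoothing penalty algorithm

Let $\psi_\theta$ be a smooth approximation of the absolute value. As in the experiments of [4], we use the same approximation and the same constants for both types of constraints. Given smoothing parameters $(\theta_k)_{k\in\mathbb N}$, set

$$\mathbb L_k(p,\rho,\sigma):=f(p)+\sum_{i=1}^s\rho_i\psi_{\theta_k}(h_i(p))+\sum_{j=1}^m\sigma_j\big(g_j(p)+\psi_{\theta_k}(g_j(p))\big).$$

Replacing $\psi_{\theta_k}$ by the absolute value gives the ℓ₁-exact penalty function $\mathbb E(p,\rho,\sigma)$.

**Algorithm 1** ([4, Algorithm 1]).

**Step 0.** Take $\beta\in(0,1)$, $\nu>1$, $\rho^1\in\mathbb R^s_{++}$, $\sigma^1\in\mathbb R^m_{++}$, $p^0\in\mathcal M$, and tolerances $\epsilon_k\ge0$ tending to zero. Set $k\leftarrow1$.

**Step 1.** Find $p^k$ with $\|\operatorname{grad}\mathbb L_k(p^k,\rho^k,\sigma^k)\|\le\epsilon_k$.

**Step 2.** For each $i$, set $\rho_i^{k+1}=\rho_i^k$ if $|h_i(p^k)|\le\beta|h_i(p^{k-1})|$, and $\rho_i^{k+1}=\nu\rho_i^k$ otherwise. For each $j$, set $\sigma_j^{k+1}=\sigma_j^k$ if $g_j(p^k)_+\le\beta g_j(p^{k-1})_+$, and $\sigma_j^{k+1}=\nu\sigma_j^k$ otherwise.

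**Step 3.** Set $k\leftarrow k+1$ and return to Step 1.

A *run* is any infinite sequence generated in this way. In the *single-parameter variant* [4, Section 5], all penalty parameters are equal, and they are multiplied by $\nu$ unless the largest constraint violation is at most $\beta$ times its previous value.

The following condition is assumed throughout the paper.

**(H)** We have $\psi'_{\theta_k}(t)=\chi(t/\omega_k)$, where $\omega_k=\omega_0\gamma^{-k}$, $\omega_0>0$ and $\Lambda:=\beta\gamma>1$. The function $\chi\colon\mathbb R\to[-1,1]$ is odd, continuous and nondecreasing. It is strictly increasing where $|\chi|<1$, and it satisfies $\chi'(0)=1$ and $\lim_{t\to+\infty}\chi(t)=1$.

In particular, $\chi$ has a continuous inverse on $(-1,1)$. The inequality $\Lambda>1$ ensures that a violation proportional to the width $\omega_k$ passes the test in Step 2.

**Example 1.** The six functions of [4, Example 1], with exponent $r=2$, are the following, up to additive constants.

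(i) The functions $\phi_{1,\theta}$ and $\phi_{5,\theta}$ equal $\sqrt{t^2+1/\theta}$. Here $\chi(t)=t/\sqrt{1+t^2}$ and $\omega_k=\theta_k^{-1/2}$.

(ii) The functions $\phi_{2,\theta}$ and $\phi_{6,\theta}$ equal $\theta^{-1}\ln\cosh(\theta t)$. Here $\chi=\tanh$ and $\omega_k=1/\theta_k$.

(iii) The functions $\phi_{3,\theta}$ and $\phi_{4,\theta}$ are piecewise quadratic. Here $\chi(t)=\max\{-1,\min\{t,1\}\}$, with $\omega_k=1/(2\theta_k)$ and $\omega_k=1/\theta_k$, respectively.

The implementation in [4] uses $\beta=1/2$, $\nu=10$ and $\theta_k=10^{k-1}$. Hence (H) holds with $\Lambda=\sqrt{10}/2$ in item (i) and $\Lambda=5$ in the other items.

The gradient in Step 1 equals $\operatorname{grad}L(p^k,\lambda^k,\mu^k)$, where

$$\lambda_i^k:=\rho_i^k\,\chi\big(h_i(p^k)/\omega_k\big),\qquad \mu_j^k:=\sigma_j^k\big(1+\chi(g_j(p^k)/\omega_k)\big). \tag{2}$$

A point $\bar p$ satisfies the *extended Mangasarian-Fromovitz constraint qualification* (EMFCQ) if there is no nonzero $(\lambda,\mu)$ with $\mu\ge0$, with $\mu_j=0$ whenever $g_j(\bar p)<0$, and with $\sum_i\lambda_i\operatorname{grad}h_i(\bar p)+\sum_j\mu_j\operatorname{grad}g_j(\bar p)=0$.

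**Theorem 1** ([4, Theorem 10]). *Let $\psi_\theta$ be as in Example 1, and let a run converge to a point $\bar p$ satisfying EMFCQ. Then $(\lambda^k,\mu^k)_{k\in\mathbb N}$ is bounded, $\bar p$ is a KKT point, and each cluster point of this sequence is a Lagrange multiplier at $\bar p$.*

### 2.2 Counter machines

A *counter machine* has a finite set $Q$ of states, including an initial state and a halting state, and a finite set $Z$ of counters with values in $\mathbb N_0$. Each nonhalting state carries one instruction, of one of two types:

- increment a counter $z$ and move to a given state;
- if $z$ is zero, move to a given state, and otherwise decrement $z$ and move to a given state.

The first type defines one *transition*. The second defines two, its zero branch and its decrement branch. We attach a formal transition $e_h$ to the halting state and denote the set of all transitions by $E$. Exactly one transition then applies to each *configuration* $(q,x)\in Q\times\mathbb N_0^Z$. On *input* $N$, the machine starts in its initial state with $N$ in the first counter and zero in the others.

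**Theorem 2** ([16, 17]). *Every recursively enumerable set $\mathcal S\subset\mathbb N_0$ is the set of inputs on which some counter machine halts.*

## 3 Two cases with bounded penalty parameters

In this section, $\psi_\theta$ is one of the functions in Example 1, and we consider runs converging to a regular point. For inequality constraints, boundedness is a direct consequence of Theorem 1, in the spirit of [13, 14].

**Proposition 3.** *If a run converges to a point satisfying EMFCQ, then $(\sigma^k)_{k\in\mathbb N}$ is bounded.*

*Proof.* If $\sigma_j^k$ is increased, then $g_j(p^k)>0$, and (2) gives $\sigma_j^k\le\mu_j^k$. Hence $\sup_k\sigma_j^k\le\max\{\sigma_j^1,\nu\sup_k\mu_j^k\}$, which is finite by Theorem 1. □

Equality constraints are more delicate. When a multiplier vanishes at the limit, the corresponding test is decided by higher-order terms, which depend on the other penalty parameters. The next result allows any number of zero multipliers.

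**Theorem 4.** *Assume that $m=0$, that $\mathcal M$, $f$ and $h$ are real analytic, and that $\epsilon_k=0$ for all $k$. Let a run converge to a point $\bar p$ at which the constraint gradients are linearly independent, and let $\bar\lambda$ be its Lagrange multiplier. If the Hessian of $L(\cdot,\bar\lambda)$ at $\bar p$ is nondegenerate on $\ker dh(\bar p)$, and $\rho_i^1>|\bar\lambda_i|$ for all $i$, then $(\rho^k)_{k\in\mathbb N}$ is bounded.*

*Proof.* By Theorem 1, $\lambda^k\to\bar\lambda$ and $z^k:=h(p^k)\to0$. In an analytic chart, the map $(p,\lambda)\mapsto(\nabla_pL(p,\lambda),h(p))$ has invertible derivative at $(\bar p,\bar\lambda)$. Thus $\lambda^k=G(z^k)$ for large $k$, where $G$ is analytic near the origin and $G(0)=\bar\lambda$. The ratios $|\lambda_i^k|/\rho_i^k$ are eventually bounded by a constant smaller than one, so (2) gives

$$z_i^k=\omega_k\,\chi^{-1}(\lambda_i^k/\rho_i^k)=O(\omega_k|\lambda_i^k|). \tag{3}$$

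Let $J$ be the set of indices with unbounded penalty parameter, and suppose that $J\ne\emptyset$. For $i$ in the complement $I$ of $J$, the parameter $\rho_i^k$ is eventually equal to a constant $\bar\rho_i$. The function $\chi^{-1}$ is analytic on $(-1,1)$. Moreover, the system

$$z_i-\omega\chi^{-1}(G_i(z)/\bar\rho_i)=0,\qquad i\in I,$$

has identity Jacobian with respect to $z_I$ at $(\omega,z)=0$. It therefore determines $z_I$ as an analytic function of $(\omega,z_J)$. Consequently, there is an analytic map $H$ such that, for large $k$,

$$\lambda_J^k=H(\omega_k,z_J^k)=H(\omega_k,0)+O(\omega_k\|\lambda_J^k\|). \tag{4}$$

If $H(\cdot,0)$ vanishes identically, then (4) and (3) give $\lambda_J^k=0$ and $z_J^k=0$ for large $k$. All tests indexed by $J$ are then passed, which is a contradiction.

Otherwise, $H(\omega,0)=\omega^d(c+O(\omega))$ with $d\in\mathbb N_0$ and $c\ne0$, and (4) gives $\lambda_J^k=\omega_k^d(c+O(\omega_k))$. Choose $j\in J$ with $c_j\ne0$. Since $\rho_j^k\to+\infty$ and $\chi'(0)=1$, it follows from (3) that

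$$\frac{|z_j^k|}{|z_j^{k-1}|}=\gamma^{-d-1}\frac{\rho_j^{k-1}}{\rho_j^k}(1+o(1))\le\frac{1+o(1)}{\gamma}.$$

By (H), this ratio is eventually smaller than $\beta$, contradicting $j\in J$. □

The following example shows that EMFCQ cannot be replaced by linearity of the constraints in Proposition 3. It also contains the mechanism used in the next section.

**Example 2.** Take $\mathcal M=\mathbb R$, $f=0$, $g_1(p)=p$ and $g_2(p)=-p$, with $p^0=0$, $\sigma^1=(1,\sqrt\nu)$ and $\epsilon_k=0$. Step 1 gives

$$\chi(p^k/\omega_k)=\frac{\sigma_2^k-\sigma_1^k}{\sigma_1^k+\sigma_2^k}.$$

Hence $p^k$ violates exactly the constraint with the smaller parameter. By induction, that constraint was satisfied at $p^{k-1}$. Its parameter is therefore multiplied by $\nu$, and the two constraints exchange roles. Both parameters tend to infinity.

## 4 Undecidability for linear constraints

In this section, we study Algorithm 1 on problems of the form

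$$\underset{p\in\mathbb R^n}{\text{Minimize}}\ f(p)\ \text{ subject to }\ Ap\le0. \tag{5}$$

Linear constraints satisfy the weak constraint qualifications RCPLD and CRSC used in [4]. Our main result is the following.

**Theorem 5.** *Fix $\nu>1$, and fix $\beta$ and a smoothing satisfying (H). For every recursively enumerable set $\mathcal S\subset\mathbb N_0$, there exist $n,m\in\mathbb N$, a nonempty open set $\mathcal A\subset\mathbb R^{m\times n}$, a point $p^0\in\mathbb Q^n$ and a vector $\bar\sigma\in\mathbb R^m_{++}$ with the following properties. Let $A\in\mathcal A$, let $\|\nabla f\|\le1$ on $\mathbb R^n$, and let $\epsilon_k\le1$ for all $k$. Given $N\in\mathbb N_0$ and $W\ge1$, apply Algorithm 1 to Problem (5), starting from $p^0$ and*

$$\sigma^1=W\,(\nu^{-N}\bar\sigma_1,\bar\sigma_2,\dots,\bar\sigma_m). \tag{6}$$

*Then the following statements hold:*

*(i) The origin is the only feasible point and the only global minimizer of $\mathbb E(\cdot,\sigma^1)$. Step 1 can always be carried out.*

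*(ii) Every run satisfies $\|p^k\|=O(\gamma^{-k})$.*

*(iii) If $N\in\mathcal S$, then $(\sigma^k)_{k\in\mathbb N}$ and $(\mu^k)_{k\in\mathbb N}$ are bounded in every run. If $N\notin\mathcal S$, then both are unbounded in every run.*

*(iv) In every run of the single-parameter variant on the same problem, the penalty parameter is bounded.*

The proof has three parts. We first estimate the solutions of the subproblems for weakly coupled copies of Example 2. We then express one step of a counter machine through threshold tests. Finally, we choose the coupling so that Step 2 performs those tests.

### 4.1 Weakly coupled pairs of constraints

Let $U$ and $R$ be disjoint finite sets, whose elements are called *units* and *registers*. Fix a matrix $B\in\mathbb R^{(U\cup R)\times U}$ with rows $B_l$. For $\eta>0$, consider the constraint functions on $\mathbb R^U$ given by

$$g_i^\pm(p)=\pm p_i+\eta B_ip\quad(i\in U),\qquad g_r(p)=\eta B_rp\quad(r\in R). \tag{7}$$

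Let $\mathcal A_\eta$ be the open set of matrices whose entries differ by less than $\eta^2$ from those of (7). For $A\in\mathcal A_\eta$, we keep the names $g_i^\pm$ and $g_r$ for the constraints, and denote their penalty parameters by $\sigma_i^\pm$ and $\sigma_r$. The index $j$ runs over all constraints.

**Definition 1.** *A unit $i$ is balanced if $\sigma_i^-=\sigma_i^+$, and excited if $\sigma_i^-=\nu\sigma_i^+$. Set $w_i:=\sigma_i^+$ and $w_r:=\sigma_r/2$. The vector $\sigma$ is admissible if every unit is balanced or excited, and*

$$w_i\ge\eta^{-2},\qquad w_l\le\nu w_i,\qquad\forall i\in U,\ l\in U\cup R.$$

Define

$$\bar y:=\chi^{-1}\Big(\frac{\nu-1}{\nu+1}\Big)>0,\qquad\alpha:=\frac{2\nu}{\nu+1}\in(1,\nu).$$

For admissible $\sigma$, let $\hat w_l:=\alpha w_l$ if $l$ is an excited unit, and $\hat w_l:=w_l$ otherwise. Set

$$b_l:=\bar y\sum_{i\text{ excited}}B_{li}\quad(l\in U\cup R),\qquad d_i:=-\sum_{l\in U\cup R}B_{li}\frac{\hat w_l}{w_i}\quad(i\in U). \tag{8}$$

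In the next lemma, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with $B$, $\chi$ and $\nu$ fixed. They are uniform in $A$, $\sigma$ and $y$.

**Lemma 6.** *Let $A\in\mathcal A_\eta$, let $\sigma$ be admissible, and let $y\in\mathbb R^U$ satisfy*

$$\Big\|\sum_j\sigma_j\big(1+\chi(g_j(y))\big)\nabla g_j\Big\|\le2. \tag{9}$$

*Then $\|y\|=O(1)$, and the following statements hold:*

*(i) If $i$ is excited, then $g_i^\pm(y)=\pm\bar y+o(1)$.*

*(ii) If $i$ is balanced, then $g_i^\pm(y)=\eta(b_i\pm d_i)+o(\eta)$.*

*(iii) For $r\in R$, we have $g_r(y)=\eta b_r+o(\eta)$. If no unit is excited, then $g_r(y)=\eta^2\sum_iB_{ri}d_i+o(\eta^2)$.*

*Proof.* Put $\mu_j:=\sigma_j(1+\chi(g_j(y)))\in[0,2\sigma_j]$. Let $M_i:=\mu_i^++\mu_i^-$ and $M_r:=\mu_r$. By admissibility, all ratios $\mu_j/w_i$ are bounded and $2/w_i\le2\eta^2$. Dividing the $i$th coordinate in (9) by $w_i$ therefore gives

$$\frac{\mu_i^+-\mu_i^-}{w_i}+\eta\sum_lB_{li}\frac{M_l}{w_i}=O(\eta^2). \tag{10}$$

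Since $\chi$ is odd, it follows that

$$\frac{\sigma_i^+\chi(g_i^+(y))+\sigma_i^-\chi(-g_i^-(y))}{\sigma_i^++\sigma_i^-}=\frac{\sigma_i^--\sigma_i^+}{\sigma_i^++\sigma_i^-}+O(\eta).$$

The left-hand side equals $\chi(\xi_i)$ for some $\xi_i$ between $g_i^+(y)$ and $-g_i^-(y)$. By (H), $\xi_i=\bar y+o(1)$ if $i$ is excited, and $\xi_i=O(\eta)$ if $i$ is balanced. Moreover, (7) gives $|y_i-\xi_i|=O(\eta\|y\|)$. Hence $\|y\|=O(1)$, and $y_i$ satisfies the same estimates as $\xi_i$. In particular, $B_ly=b_l+o(1)$. This proves item (i) and the first part of item (iii).

Since $1+\chi(\bar y)=\nu(1-\chi(\bar y))=\alpha$, we now have $M_l=2\hat w_l(1+o(1))$ for every $l$. If $i$ is balanced, then $g_i^\pm(y)=O(\eta)$, and $\chi'(0)=1$ gives

$$\frac{\mu_i^+-\mu_i^-}{w_i}=\chi(g_i^+(y))-\chi(g_i^-(y))=2y_i+o(\eta).$$

Thus (10) yields $y_i=\eta d_i+o(\eta)$, which proves item (ii). If no unit is excited, then $y=\eta d+o(\eta)$. The last claim then follows from $g_r(y)=\eta B_ry+O(\eta^2\|y\|)$. □

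The term $b_l$ tells a constraint which units are excited, while $d_i$ gives a unit a linear combination of the current penalty parameters. We will use the first to write to the registers and the second to read them.

### 4.2 Counter machines as threshold tests

Fix a counter machine, and let $R$ be the disjoint union of $Q$, $Z$ and $E$. The *code* of a configuration $(q,x)$ is the vector $u\in(0,1]^R$ given by

$$u_q=1,\qquad u_{q'}=1/\nu\ \ (q'\in Q\setminus\{q\}),\qquad u_z=\nu^{-x_z}\ \ (z\in Z),\qquad u_e=1\ \ (e\in E).$$

Penalty parameters cannot decrease, so the code will be stored relative to a scale that grows by the factor $\nu$ at each machine step. Each register must then be multiplied by $\nu$ zero, one or two times per step. We do this in two rounds.

The *gates* are the pairs $(e,1)$ with $e\in E$ and the pairs $(e,2)$ with $e\in E\setminus\{e_h\}$. For $P\subset R$, let $u[P]$ be obtained from $u$ by multiplying the entries in $P$ by $\nu$. Put $\vartheta:=1-1/\nu$.

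**Lemma 7.** *For each gate $i$, there are a set $R_i\subset R$ and an affine function $F_i(u)=F_{i0}+\sum_{r\in R}F_{ir}u_r$ with the following properties. Here $u$ is the code of any configuration, and $e$ is the transition that applies to it.*

*(i) $F_{ir}<0$ for $r\in R_i$, and $F_{ir}>0$ for $r\notin R_i$. Moreover, $R_{(e_h,1)}=\emptyset$.*

*(ii) $F_{(e,1)}(u)\ge\vartheta/4$, and $F_{(e',1)}(u)\le-\vartheta/4$ for $e'\ne e$.*

*(iii) Let $e\ne e_h$ and $\tilde u:=u[R_{(e,1)}]$. Then $F_{(e,2)}(\tilde u)\ge\vartheta/4$, and $F_{(e',2)}(\tilde u)\le-\vartheta/4$ for $e'\notin\{e,e_h\}$. Moreover, $\tilde u[R_{(e,2)}]=\nu u'$, where $u'$ is the code of the next configuration.*

*Proof.* For $e\ne e_h$, we have $\nu u'_r=\nu^{\kappa_e(r)}u_r$, where $\kappa_e(r)\in\{0,1,2\}$ depends only on $e$ and $r$, and $\kappa_e(r)=1$ for $r\in E$. Define

$$R_{(e,1)}:=\{e\}\cup\{r:\kappa_e(r)=2\},\qquad R_{(e,2)}:=\{r:\kappa_e(r)\ge1\}\setminus\{e\},$$

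and $R_{(e_h,1)}:=\emptyset$. This gives the last claim in item (iii).

Let $q$ be the state to which a transition $e$ belongs, and let $z$ be its counter, if any. As a first choice, set $F_{(e,2)}(u):=u_e-1-\vartheta/2$ and

$$F_{(e,1)}(u):=\begin{cases}u_q-1+\vartheta/2,&\text{if $e$ is an increment or $e=e_h$},\\ u_q+u_z-2+\vartheta/2,&\text{if $e$ is a zero branch},\\ (u_q-1)/\vartheta+1-u_z-\vartheta/2,&\text{if $e$ is a decrement branch}.\end{cases}$$

Each entry of a code is either $1$ or at most $1-\vartheta$. Among the entries of $\tilde u$ indexed by $E$, that of the applicable transition is $\nu\ge1+\vartheta$ and the others are $1$. Hence the inequalities in items (ii) and (iii) hold with $\vartheta/2$ in place of $\vartheta/4$.

The nonzero coefficients have the signs required in item (i). Indeed, $\kappa_e(q)\le1$ and $e\notin R_{(e,2)}$, while $\kappa_e(z)$ is $1$ for a zero branch and $2$ for a decrement branch. Now replace each zero coefficient $F_{ir}$ by $\pm\vartheta/(4\nu|R|)$, with the required sign. All entries of $u$ and $\tilde u$ lie in $(0,\nu]$, so the values of $F_i$ change by at most $\vartheta/4$. □

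### 4.3 Simulation by the penalty update

Choose a machine whose halting set is $\mathcal S$, as in Theorem 2. Take $K\in\mathbb N$ with $2^{1/K}<\Lambda$, and set $T:=2K+6$ and $v_s:=2^{s/K}$ for $s=0,\dots,K-1$. Then

$$v_{K-1}<2<\Lambda v_{K-1}. \tag{11}$$

One machine step will take $T$ iterations. We say that iteration $k=cT+t+1$, with $0\le t<T$, is *phase* $t$ of *cycle* $c$. Phases are read modulo $T$.

The set $U$ consists of the gates and of $T$ further units $0,\dots,T-1$, called *clocks*. Each unit $i$ has a *slot* $t(i)$. Clock $t$ has slot $t$, the gates $(e,1)$ have slot $2$, and the gates $(e,2)$ have slot $5$. The $K$ phases $t(i)-K,\dots,t(i)-1$ form the *ramp* of $i$. During its ramp, the constraint $g_i^-$ will be brought to violation in steps small enough for $g_i^+$ to keep passing its test, except possibly at the last step.

For a small $\delta>0$, define $B$ as follows, with all unspecified entries equal to zero.

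**(B1)** Let $t$ be the $s$th phase of the ramp of a unit $i$. If $s<K$, then $B_{it}:=(v_s-1)/\bar y$. If $s=K$, then $B_{it}:=(1+\delta)/\bar y$ when $i$ is a clock, and $B_{it}:=(\Lambda v_{K-1}-1)/\bar y$ when $i$ is a gate.

**(B2)** The entry in the row of clock $3$ and the column of the gate $(e_h,1)$ is $-2\delta/\bar y$.

**(B3)** For $r\in R$, set $B_{rt}:=-\delta^2$ for each clock $t\notin\{2,5\}$, and $B_{ri}:=-\delta^3F_{ir}$ for each gate $i$.

**(B4)** For distinct units $l$ and $i$, let $\pi_{li}:=1$ if $t(l)>t(i)$, and $\pi_{li}:=\nu$ otherwise. With $F_{i0}:=0$ for clocks, set

$$B_{ii}:=-1-\delta^3F_{i0}-\sum_{l\in U\setminus\{i\}}\pi_{li}B_{li}.$$

By (8), for admissible $\sigma$ and a balanced unit $i$, we have

$$d_i=\begin{cases}1+D_i+O(\delta^2),&\text{if $i$ is a clock},\\ 1+D_i+\delta^3F_i\big((w_r/w_i)_{r\in R}\big),&\text{if $i$ is a gate},\end{cases} \tag{12}$$

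where

$$D_i:=\sum_{l\in U\setminus\{i\}}B_{li}\Big(\pi_{li}-\frac{\hat w_l}{w_i}\Big).$$

The constants in $O(\delta)$, $O(\delta^2)$ and $O(\delta^3)$ depend only on the machine and on $K$, $\Lambda$, $\nu$ and $\bar y$. We first fix $\delta$ small enough for the strict inequalities below. We then take for $\eta$ an even negative power of $10$, small enough that the errors in Lemma 6 do not affect these inequalities. Both choices are independent of $N$, $W$ and $k$.

Let $u^c$ be the code of the configuration reached after $c$ steps on input $N$, and let $e_c$ be the transition that applies to it. Put $W_c:=W\eta^{-2}\nu^c$. If the machine halts, let $k_*$ be phase $2$ of the cycle with $e_c=e_h$. Otherwise, let $k_*:=+\infty$.

We take $\mathcal A:=\mathcal A_\eta$ and $p^0:=\sqrt\eta\,(1,\dots,1)$. The vector $\sigma^1$ is defined by $w_i=W_0$ for all units and $w_r=W_0u_r^0$ for all registers, with clock $0$ excited and all other units balanced. If the register of the first counter is listed first, then $\sigma^1$ has the form (6), and the entries of $\bar\sigma$ belong to $\eta^{-2}\{1,\nu,2,2/\nu\}$.

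**Lemma 8.** *Under the hypotheses of Theorem 5, consider any run. If $k\le k_*$ is phase $t$ of cycle $c$, then $\sigma^k$ has the following properties:*

*(a) The excited units are clock $t$, the gate $(e_c,1)$ if $t=2$, and the gate $(e_c,2)$ if $t=5$. All other units are balanced.*

*(b) A unit $i$ has $w_i=W_c$ if it is excited or $t(i)>t$, and $w_i=\nu W_c$ otherwise.*

*(c) The vector $(w_r)_{r\in R}$ equals $W_cu^c$ if $t\le2$, equals $W_cu^c[R_{(e_c,1)}]$ if $3\le t\le5$, and equals $W_{c+1}u^{c+1}$ if $t\ge6$.*

*If $k_*$ is finite, then $\sigma^{k_*+1}$ is admissible and $\sigma^k=\sigma^{k_*+1}$ for all $k>k_*$.*

*Proof.* Set $y^k:=p^k/\omega_k$ for $k\ge0$. The constraints are homogeneous, $\|\nabla f\|\le1$ and $\epsilon_k\le1$. Hence Step 1 implies (9) for $(y^k,\sigma^k)$, and the test in Step 2 becomes

$$g_j(y^k)_+\le\Lambda\,g_j(y^{k-1})_+. \tag{13}$$

Properties (a)–(c) imply admissibility, so Lemma 6 applies whenever they hold. We first record three of their consequences for a balanced unit $i$.

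First, let $i$ be a clock. A unit $l\ne i$ with $B_{li}\ne0$ has $B_{li}>0$ and slot $t(i)+s$ modulo $T$, for some $1\le s\le K$. By (b), the ratio $\hat w_l/w_i$ equals $\pi_{li}/\nu$ in the phases $t(i)+1,\dots,t(i)+s-1$. It equals $\alpha\pi_{li}/\nu$ or $\pi_{li}$ in phase $t(i)+s$, and then equals $\pi_{li}$ up to phase $t(i)+T-1$. Therefore $D_i\ge0$, and $D_i$ does not increase between consecutive iterations at which $i$ is balanced. Since $T>2K$, it vanishes on the ramp of $i$.

Second, $D_i=0$ for every gate other than $(e_h,1)$. For that gate, $D_i=O(\delta)$, and $D_i=0$ in phases $0$ and $1$.

Third, $b_i=0$ outside the ramp of $i$, and $b_i=v_s-1$ in its $s$th phase for $s<K$. In the last phase of the ramp, $b_i=\Lambda v_{K-1}-1$ for a gate and $b_i=1+\delta$ for a clock. The only exception is $b_3=1-\delta$ at iteration $k_*$.

We now argue by induction. Properties (a)–(c) hold at $k=1$. By Lemma 6 and the preceding observations, the constraints violated at $y^1$ are the $g_i^+$, for $i\in U$, and the constraint $g_1^-$ of clock $1$. Also, $g_i^\pm(y^0)=\pm(1+o(1))\sqrt\eta/\omega_0$. Thus $g_0^+$ and $g_1^-$ fail (13), while the other violated constraints have size $O(\eta)$ and pass. This gives (a)–(c) at $k=2$.

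Let $2\le k\le k_*$, and assume (a)–(c) up to iteration $k$. There are five cases.

*Case 1: $i$ is excited.* Then $g_i^-(y^k)<0$. Moreover, $g_i^+(y^k)=\bar y+o(1)$, whereas $g_i^+(y^{k-1})=O(\eta)$ because $i$ was balanced. Only $\sigma_i^+$ is increased. The unit becomes balanced, and $w_i$ is multiplied by $\nu$.

*Case 2: $i$ is balanced and is not in the last phase of its ramp.* By (11) and (12),

$$b_i-d_i\le v_{K-1}-2+O(\delta)<0,$$

so $g_i^-(y^k)<0$. If $i$ was excited at iteration $k-1$, then $g_i^+$ drops from $\bar y+o(1)$ to $O(\eta)$ and passes (13). Otherwise, let $V$ and $V'$ be the values of $b_i+d_i$ at iterations $k$ and $k-1$. The three observations give

$$V'\ge1-O(\delta),\qquad V\le2^{1/K}V'+O(\delta).$$

Since $2^{1/K}<\Lambda$, the test is again passed. Neither parameter of $i$ changes.

*Case 3: $i$ is a clock in the last phase of its ramp.* The estimate in Case 2 gives $g_i^-(y^{k-1})<0$. The value of $b_i+d_i$ is now $2+O(\delta)$, and it was at least $v_{K-1}-O(\delta)$. By (11), $\sigma_i^+$ is kept. If $k<k_*$, then $b_i-d_i=\delta+O(\delta^2)>0$. Hence $\sigma_i^-$ is increased, and the clock becomes excited. If $k=k_*$, then $i$ is clock $3$ and $b_i-d_i=-\delta+O(\delta^2)<0$, so it remains balanced.

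*Case 4: $i$ is a gate in the last phase of its ramp.* Again $g_i^-(y^{k-1})<0$. Now $b_i-d_i=\Lambda v_{K-1}-2+O(\delta)>0$, so $\sigma_i^-$ is increased. Iterations $k-1$ and $k$ are phases $0$ and $1$, or phases $3$ and $4$. At both iterations,

$$d_i=1+\delta^3F_i(u),$$

where $u=u^c$ in the first situation and $u=u^c[R_{(e_c,1)}]$ in the second. Both values of $g_i^+$ are positive, and

$$\begin{aligned}g_i^+(y^k)-\Lambda g_i^+(y^{k-1})&=\eta\big(\Lambda v_{K-1}-1+d_i-\Lambda(v_{K-1}-1+d_i)\big)+o(\eta)\\&=-\eta(\Lambda-1)\delta^3F_i(u)+o(\eta).\end{aligned}$$

By Lemma 7, $\sigma_i^+$ is kept exactly when the gate belongs to $e_c$. That gate becomes excited. Every other gate with the same slot has both parameters increased and remains balanced.

*Case 5: $r$ is a register.* If $t\notin\{2,5\}$, then $b_r=-\delta^2\bar y$, so $g_r(y^k)<0$. If $t\in\{2,5\}$, then $b_r=-\delta^3\bar yF_{ir}$, where $i$ is the excited gate. Since $g_r$ was negative in the preceding phase, item (i) of Lemma 7 shows that $\sigma_r$ is increased exactly when $r\in R_i$.

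For $k<k_*$, these five cases and item (iii) of Lemma 7 give (a)–(c) at iteration $k+1$. This completes the induction.

Finally, suppose that $k_*$ is finite. At iteration $k_*$, only the two excited units change, since $R_{(e_h,1)}=\emptyset$. Thus $\sigma^{k_*+1}$ is admissible, all units are balanced, and $b=0$. The values $\hat w_l$ of the units are those that (a) and (b) prescribe for phase $3$, except that $\hat w_3=W_c$ replaces $\alpha W_c$. Hence $D_i\ge0$ for every clock $i\ne3$, and $D_3=0$ directly from its definition. For clocks $i\ne2$, the value $D_i$ has not increased, because $w_i$ is unchanged and no $\hat w_l$ has decreased. The argument of Case 2 therefore applies to every unit.

For the registers, (B3) and (12) give

$$\sum_iB_{ri}d_i\le-(T-2)\delta^2+O(\delta^3)<0.$$

By item (iii) of Lemma 6, their constraints are satisfied. No parameter changes at iteration $k_*+1$, and the same argument applies at every later iteration. □

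*Proof of Theorem 5.* We use the data constructed above. For small $\eta$, (7) gives

$$\sum_{i\in U}\big(g_i^+(p)_++g_i^-(p)_+\big)\ge\|p\|/2,\qquad\forall p\in\mathbb R^n.$$

Hence the origin is the only feasible point. Since $\sigma_i^\pm\ge\eta^{-2}$ at every iteration, we also have $\mathbb E(p,\sigma^k)\ge f(0)+(\eta^{-2}-1)\|p\|$. By (H), $\psi_{\theta_k}(t)=|t|+o(|t|)$ as $|t|\to\infty$. Thus each subproblem is coercive and has a stationary point, which proves item (i).

By Lemma 8, every $\sigma^k$ is admissible. Lemma 6 then shows that $(p^k/\omega_k)_{k\in\mathbb N}$ is bounded, which proves item (ii).

If $N\in\mathcal S$, then $\sigma^k$ is eventually constant by Lemma 8, and $0\le\mu^k\le2\sigma^k$. If $N\notin\mathcal S$, then in every cycle $c$ the excited clock $i$ has $g_i^+(p^k)>0$, so that $\mu_i^+\ge\sigma_i^+=W_c$. Since $W_c\to+\infty$, item (iii) follows.

For item (iv), suppose that the common parameter tends to infinity. For large $k$, the vector $\sigma^k$ is admissible, all units are balanced, and $d$ does not depend on $k$. Lemma 6 gives

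$$\max_jg_j(p^k/\omega_k)_+=\eta\|d\|_\infty+o(\eta).$$

By (12), applied to a gate, $\|d\|_\infty\ge1-O(\delta)$. For small $\eta$, the ratio of two consecutive values of this maximum is therefore smaller than $\Lambda$. The test is eventually always passed, which is a contradiction. □

### 4.4 Consequences

Taking an undecidable set $\mathcal S$, a rational matrix $A\in\mathcal A$ and a linear objective in Theorem 5 gives the fixed linear program announced in the introduction. We next show that unequal initial parameters are not needed.

**Corollary 9.** *Fix one of the six functions in Example 1, together with $\beta=1/2$, $\nu=10$, $\theta_k=10^{k-1}$, tolerances $\epsilon_k\le1$ and $\sigma^1=(10,\dots,10)$. There are $n\in\mathbb N$ and $p^0\in\mathbb Q^n$ such that the following statements hold for Problem (5) with $f=0$ and rational matrices $A$ with $n$ columns:*

*(i) No algorithm distinguishes the matrices for which every run has bounded penalty parameters from those for which every run has unbounded penalty parameters.*

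*(ii) For the former matrices, no computable function of $A$ bounds the number of penalty increases.*

*Proof.* Apply the construction to an undecidable recursively enumerable set $\mathcal S$, and fix a rational matrix in $\mathcal A$. Given $N$, take $W=10^N$. By the choice of $\eta$, each entry $\sigma_j^1$ in (6) is then a positive integer multiple of $10$. Form $A_N$ by repeating row $j$ exactly $\sigma_j^1/10$ times, and give every copy the initial parameter $10$.

The copies of a row pass or fail their tests together. The sums of their parameters therefore evolve as in a run for the original matrix. The map $N\mapsto A_N$ is computable, so item (i) follows from Theorem 5.

By Lemma 8, at least one increase occurs in every simulated machine step. A computable bound in item (ii) would thus bound the halting time and decide $\mathcal S$. □

**Remark 1.** The construction is local and does not depend on flatness. Let $\mathcal M$ be any complete Riemannian manifold of dimension $n$. Let $x\colon\mathcal M\to\mathbb R^n$ be a smooth map that is a chart on a neighborhood of a compact set $C$, with $x(C)$ a sufficiently large ball centered at the origin. Take $f=0$ and $g=Ax$. For $p^k\in C$, Step 1 gives $\|A^T\mu^k\|\le c_0$, where $c_0$ depends only on the metric and the chart. If $W\ge\max\{1,c_0/2\}$, then Lemma 6 applies to $\sigma^k/W$ and $x(p^k)/\omega_k$. Hence item (iii) of Theorem 5 holds for all runs that start at the point of $C$ with coordinates $p^0$ and remain in $C$. Such runs exist, because the exact Euclidean iterates are stationary for every metric.

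## 5 Conclusion

With one penalty parameter per constraint and a smoothing schedule satisfying (H), boundedness of the penalty parameters is undecidable already for linear programs. In particular, it follows neither from exactness of the initial penalty nor from an error bound, RCPLD or CRSC, even when the iterates converge linearly. It does hold for convergent runs in the regular situations of Proposition 3 and Theorem 4.

The negative result concerns infinite runs in exact arithmetic, which is the setting of assumption (A2). It does not prevent the method from reaching a prescribed accuracy. The programs constructed here have no strictly feasible point, and Proposition 3 shows that this is unavoidable for convergent runs. Whether boundedness is decidable for redundant linear equality constraints is left open.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. Augmented Lagrangian methods under the constant positive linear dependence constraint qualification. *Mathematical Programming*, 111:5–32, 2008.

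[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.

[3] E. G. Birgin, D. Fernández, and J. M. Martínez. The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems. *Optimization Methods and Software*, 27(6):1001–1024, 2012.

[4] E. G. Birgin, O. P. Ferreira, G. Haeser, N. Maculan, L. Mallma Ramirez, and L. F. Prudente. Smoothing ℓ₁-exact penalty method for intrinsically constrained Riemannian optimization problems. Optimization Online, January 2025.

[5] E. G. Birgin, O. P. Ferreira, G. Haeser, J. G. Melo, and L. F. Prudente. Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds. arXiv:2612.00257, 2026.

[6] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, Philadelphia, 2014. (General background on penalty updates.)

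[7] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255:687–696, 2001.

[8] V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. arXiv:1807.01280, 2018.

[9] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, pages 858–872, 2015.

[10] M. V. Dolgopolik. Exact penalty functions with multidimensional penalty parameter and adaptive penalty updates. arXiv:2102.13632, 2021.

[11] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

[12] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM Journal on Optimization*, 22(2):384–407, 2012.

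[13] C. C. Gonzaga and R. A. Castillo. A nonlinear programming algorithm based on non-coercive penalty functions. *Mathematical Programming*, 96(1):87–101, 2003.

[14] B. Liu, C. Wang, and W. Zhao. On the convergence of a smooth penalty algorithm without computing global solutions. *Journal of Applied Mathematics*, Article 620949, 2012.

[15] C. Liu and N. Boumal. Simple algorithms for optimization on Riemannian manifolds with constraints. *Applied Mathematics and Optimization*, 82(3):949–981, 2020.

[16] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs, 1967.

[17] J. C. Shepherdson and H. E. Sturgis. Computability of recursive functions. *Journal of the ACM*, 10(2):217–255, 1963.
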